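# Existence of Forward Solutions for Nonsmooth Dynamical Systems with Set-Valued Heaviside Step Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper develops an existence theory for differential equations that contain products of set-valued Heaviside step functions. On intersections of switching surfaces the resulting inclusion is nonconvex, so Filippov's theorem does not apply. We prove that for real analytic data a solution starts at every initial state. It can be chosen so that every time instant is followed by an interval without switches. No assumption on codimension, attractivity, rank or relative degree is needed, and the next mode can be predicted from a finite Taylor expansion of the data. The regularity threshold is determined as well: existence holds throughout a Denjoy–Carleman class if and only if the class is quasianalytic. In particular, a $C^\infty$ system with two switching hyperplanes may have no solution. For an open and dense set of $C^\infty$ vector fields, however, solutions exist for all initial states and all piecewise constant controls.

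**Keywords:** differential inclusions, dynamic complementarity systems, Filippov systems, mode selection, Hardy fields

## 1. Introduction

Let $\gamma$ be the step function with $\gamma(y)=\{1\}$ for $y>0$, $\gamma(0)=[0,1]$ and $\gamma(y)=\{0\}$ for $y<0$. Given switching functions $\psi_1,\dots,\psi_m$, we consider

$$
\dot x=f(t,x,\alpha),\qquad \alpha_j\in\gamma(\psi_j(x)),\quad j=1,\dots,m. \tag{1}
$$

Logical conditions on the state become sums and products of the $\alpha_j$, so $f$ is polynomial in $\alpha$. Such Aizerman–Pyatnitskii inclusions describe gene regulatory networks [2] and sliding on intersecting surfaces [4]. Nurkanović, Pozharskiy, Frey and Diehl [1] rewrite (1) as a Dynamic Complementarity System (DCS). They discretize it by Finite Elements with Switch Detection (FESD).

Every method with switch detection presupposes that, at each state, some mode can be followed for a positive time. The analysis in [1] accordingly starts from a given solution with finitely many switches and assumes a rank condition in each mode. It also assumes that the next active set is predicted correctly, because no auxiliary problem for this prediction is available. Yet even the existence of an absolutely continuous solution is unclear. The velocity set in (1) is nonconvex, and passing to the limit in approximate solutions gives only a solution of the convexified inclusion.

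Earlier results impose additional structure. Filippov's theorem [3] requires convex values, and the weak solutions of Pang and Stewart [5] also rest on convexity. Acary, de Jong and Brogliato [2] relate (1) to a Filippov system under restrictions on the right-hand side, and prove solvability of the implicit Euler step. Dieci and Lopez [4] find sliding multipliers under sign conditions. Mode selection has been solved under nondegeneracy or uniform relative degree assumptions [6, 7], and for linear systems through the rational complementarity problem [8, 9].

More recently, Huang, Li and Wang [10] state an existence result for polynomial differential variational inequalities from almost every initial state. The switching surfaces, where the present difficulty lies, typically form a null set. Ivanov [11] treats a different nonconvex inclusion, with one switching surface, under conditions on Lie derivatives.

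**Contributions.** We prove the following results.

1. For analytic data, and more generally for tame data, every initial state has a solution in which each instant is followed by a smooth arc with a fixed mode (Theorem 4). The latter property appears to be new even for piecewise analytic Filippov systems with intersecting surfaces.
2. Among Denjoy–Carleman classes, quasianalyticity is necessary and sufficient for existence (Theorem 5).
3. Generic smooth control systems have such solutions from every state. The rank condition of [1] then holds in the interior of their nonstationary arcs (Theorem 6).
4. For tame data there is an auxiliary problem for mode prediction which is always solvable (Theorem 12).

The main external tool is the theory of Hardy fields of Aschenbrenner, van den Dries and van der Hoeven [12, 13, 14]. Their intermediate value theorem for one differential polynomial is the scalar ancestor of our Proposition 9. Selecting modes in an ordered field of functions goes back to [9]. We take the use of ultraproducts for approximation theorems from [15], and the quotient construction in Section 4.1 from [16].

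**Outline.** Section 2 defines the problem class and states the main results. Section 3 treats polynomial systems. Section 4 corrects solutions of Taylor models to exact solutions. Section 5 deals with tame data, and Section 6 with general smooth data.

**Notation.** We write $z=(x,\alpha)\in\mathbb R^n\times\mathbb R^m$ and use the maximum norm. Vector inequalities are componentwise, and $a_{\mathcal K}$ is the subvector of $a$ with indices in $\mathcal K$. Inequalities and $O$-estimates between germs at $0^+$ hold for all sufficiently small $t>0$. We set $0\log 0=0$.

## 2. Problem class and main results

We first compare Heaviside and Filippov systems. We then fix the solution concept and the assumptions, and state the results.

### 2.1. Heaviside and Filippov systems

Let the rows of $S$ list the $2^m$ sign patterns in $\{\pm1\}^m$, and let $u\in\mathbb R^{n_u}$ be a control. The step representation [1] of a piecewise smooth system with vector fields $f_i$ is

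$$
\dot x=f(x,u,\alpha):=\sum_{i=1}^{2^m}f_i(x,u)\prod_{j=1}^m\Big(\frac{1-S_{ij}}2+S_{ij}\alpha_j\Big),\qquad \alpha_j\in\gamma(\psi_j(x)). \tag{2}
$$

Every map that is multi-affine in $\alpha$ has this form. The switching surfaces are *transversal* if, at each $x$, the gradients of the vanishing $\psi_j$ are linearly independent. In this case the Filippov set $\mathcal F_{\rm F}$ is the convex hull of the velocity set $\mathcal F_{\rm H}$ of (2).

In [1, Section 2.5] the two sets are stated to be equal. The argument there gives only $\mathcal F_{\rm H}\subseteq\mathcal F_{\rm F}$, and the inclusion can be strict. In all examples we take $\psi_j=x_j$ and write $\sigma_j=2\alpha_j-1$.

**Example 1.** Let $m=2$ and $f=(\sigma_1,\sigma_2,\sigma_1\sigma_2)$. At $x_1=x_2=0$, the set $\mathcal F_{\rm H}$ is a saddle surface and $\mathcal F_{\rm F}$ is a tetrahedron.

### 2.2. Arcs and forward solutions

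Let $P\subset\mathbb R^m$ be a nonempty compact convex polytope. We treat the more general system

$$
\dot x=f(t,x,\alpha),\qquad \alpha\in\arg\max_{\beta\in P}\ \psi(t,x,\alpha)^\top\beta. \tag{3}
$$

Here $f$ and $\psi$ are polynomial in $\alpha$. Their coefficients are $C^\infty$ functions of $(t,x)\in\mathbb R^{1+n}$, called the *data*. The cube $P=[0,1]^m$ gives (1) and the DCS of [1]. A simplex gives Stewart's DCS [6].

The second condition in (3) is a finite system $c(t,x,\alpha)\ge0$. It consists of affine inequalities defining $P$ and the inequalities $\psi^\top(\alpha-e)\ge0$ for the vertices $e$ of $P$.

**Definition 1.** A *solution* consists of a locally absolutely continuous $x$ and a measurable $\alpha$ satisfying (3) almost everywhere. Its *mode* at time $t$ is the vector of signs, in $\{-1,0,1\}$, of the components of $c$ and $\psi$.

An *arc* is a solution on $[t_0,t_0+\varepsilon)$ which is $C^\infty$ and has constant mode on $(t_0,t_0+\varepsilon)$. A solution on $[t_0,t^*)$ is a *forward solution* if it begins with an arc at every time of its domain. It is *maximal* if $t^*=\infty$ or $x$ is unbounded.

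For (2), the mode determines the active set. If $f$ grows at most linearly in $x$, maximal solutions are global by Gronwall's inequality.

**Lemma 2.** *Suppose a class of arcs is closed under restriction and contains an arc from every $(t_0,x_0)$. Then a maximal forward solution made of these arcs starts at every $(t_0,x_0)$.*

*Proof.* Zorn's lemma gives such a forward solution that cannot be extended. If $t^*<\infty$ and $x$ is bounded, then $\dot x$ is bounded and $x$ has a limit at $t^*$. Attaching an arc at this limit gives a contradiction. ∎

Switching times may still accumulate from the left, and this is unavoidable. Every solution of $\dot x=(-\sigma_1+2\sigma_2,-2\sigma_1-\sigma_2)$ with $x(0)\ne0$ spirals into the origin in finite time. Smoothness at the initial point of an arc cannot be required either.

**Example 2.** Let $\dot x=(t-\sigma_1\sigma_2\sigma_3,\ \sigma_1-\sigma_2,\ \sigma_1-\sigma_3)$ and $x(0)=0$. Since $x_j\dot x_j\le0$ for $j=2,3$, we have $x_2=x_3=0$ and $\sigma_1=\sigma_2=\sigma_3$. Then $x_1\dot x_1\le0$ for $t\le1$, so $x_1=0$ and $\sigma_1=t^{1/3}$. A power series ansatz finds no solution.

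### 2.3. Main assumption

**Assumption 3 (Tame data).** *Near each $(t_0,x_0)$, the data are definable in a common polynomially bounded o-minimal expansion of the real field.*

All real analytic data are tame [17]. For a larger family, let $M_j=j!\,m_j$, where $m_0=1$ and $(m_j)$ is nondecreasing and logarithmically convex. The *Denjoy–Carleman class* $C\{M\}$ consists of the smooth functions $b$ that satisfy, on each compact set and for some $L$,

$$
|\partial^\beta b|\le L^{|\beta|+1}M_{|\beta|}\qquad\text{for all multi-indices }\beta.
$$

The class is *quasianalytic* if $\sum_jM_j/M_{j+1}=\infty$. Data in a quasianalytic class are tame, by a theorem of Rolin, Speissegger and Wilkie [18].

### 2.4. Main results

**Theorem 4 (Existence).** *Under Assumption 3, system (3) has a maximal forward solution from every $(t_0,x_0)$. For analytic data, its arcs can be chosen analytic on their open intervals.*

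**Theorem 5 (Sharpness).** *The following statements are equivalent.*

- *(a) The class $C\{M\}$ is quasianalytic.*
- *(b) Every system (3) with data in $C\{M\}$ has a maximal forward solution from every point.*
- *(c) Every uncontrolled system (2) in $\mathbb R^5$, with $\psi=(x_1,x_2)$ and vector fields in $C\{M\}$, has a solution on some $[0,\varepsilon)$ with $x(0)=0$.*

For an arc of (2), let $\mathcal K$ be the set of indices $j$ with $\psi_j=0$ on its open interval. We call the arc *regular* if, on that interval,

$$
0<\alpha_j<1\quad(j\in\mathcal K),\qquad \det\big(\nabla\psi_{\mathcal K}^\top\,\partial_{\alpha_{\mathcal K}}f\big)\ne0. \tag{4}
$$

The matrix in (4) is the product $W_{\mathcal K,\mathcal I}B_{\mathcal K,\mathcal I}$, whose invertibility is assumed in [1, Section 3.2].

**Theorem 6 (Generic smooth systems).** *Fix $C^\infty$ transversal switching surfaces. There is an open and dense set of $C^\infty$ vector fields $(f_i)$, in the Whitney topology, with the following property. For every initial state and every piecewise constant control, system (2) has a maximal forward solution whose arcs are regular or stationary.*

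By Lemma 2, the positive statements reduce to constructing one arc. After a translation, it starts at $(t_0,x_0)=(0,0)$.

## 3. Polynomial systems

We construct an arc without taking limits of trajectories. Instead, the state, the multipliers and their derivatives are treated as independent unknowns. A fixed point argument chooses them so that they solve (3) and obey the rules of non-oscillating functions. A transfer theorem then produces actual functions.

### 3.1. Hardy fields

A *Hardy field* is a field of germs of real functions at $0^+$ that is closed under differentiation. Each element has constant sign for small $t$, so the field is ordered and its elements are monotone. We fix a Hardy field $\mathcal H\supseteq\mathbb R(t)$ that is maximal among those whose elements are analytic on some $(0,\varepsilon)$.

For $b\in\mathcal H$ and $k\in\mathbb Z$,

$$
b=O(t^k)\quad\Longrightarrow\quad \dot b=O(t^{k-1}). \tag{5}
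$$

Indeed, put $a=t^{-k}b$. The limit of $t\dot a$ exists in $[-\infty,\infty]$, and it is zero because $a$ is bounded.

The literature uses the variable $s=1/t$ and the derivation $'=d/ds$. A *pre-$H$-field* is an ordered differential field with a convex valuation ring $\mathcal O$ such that:

- (H1) $b>\mathcal O$ implies $b'>0$;
- (H2) if $a\in\mathcal O$ and $b\notin\mathcal O$, then $a'/(b'/b)$ lies in the maximal ideal of $\mathcal O$.

**Theorem 7 (Aschenbrenner, van den Dries, van der Hoeven).** *The field $\mathcal H$ is real closed and has the following properties.*

- *(a) Let $K$ be a pre-$H$-field extending the differential field $\mathbb R(s)$, with $\mathbb R\subseteq\mathcal O<s$. A finite system of polynomial differential equations and inequalities over $\mathbb R(s)$ that is solvable in $K$ is solvable in $\mathcal H$.*
- *(b) Every linear differential operator of positive order over $\mathcal H[\mathrm i]$ is a product of first-order operators.*

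We indicate where these statements come from. The field $K$ extends to an $H$-field [12, 10.5.13], and hence to an $H$-closed field [14, Section 2]. Maximal Hardy fields are $H$-closed [13]. The field $\mathbb R(s)$ is grounded, so it has a unique $\Lambda\Omega$-cut [12, Section 16.3]. By quantifier elimination [12, Theorem 16.0.1], all its $H$-closed extensions satisfy the same sentences over $\mathbb R(s)$. This gives (a) in a maximal Hardy field containing $\mathcal H$, where (b) holds by [13, Corollary 9]. Both statements descend to $\mathcal H$ by [13, Corollary 6].

### 3.2. A scaling lemma

The next lemma provides a direction that raises finitely many polynomials to a common power, up to bounded factors. It is the source of (H1) and (H2).

**Lemma 8.** *Let $G$ be a finite set of real polynomials on $\mathbb R^d$, and let $Q\subset\mathbb R^d$ be compact. There is $C\ge1$ such that each $\zeta\in Q$ admits a vector $w$ with $|w|\le C$ and*

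$$
\big|\nabla g(\zeta)^\top w-g(\zeta)\log|g(\zeta)|\big|\le C|g(\zeta)|\qquad\text{for all }g\in G.
$$

*Proof.* We may assume $0\notin G$. Apply resolution of singularities [19, Section 4] to the product of the elements of $G$. It gives an analytic manifold and a proper surjective analytic map $\pi$ from it to $\mathbb R^d$. In suitable local coordinates $\xi$,

$$
g\circ\pi=e_g(\xi)\,\xi^{\mu_g}\qquad(g\in G),
$$

where $e_g$ has no zeros and $\xi^{\mu_g}$ is a monomial. Cover $\pi^{-1}(Q)$ by finitely many compact subsets of such charts.

For $\zeta=\pi(\xi)$, set $\eta_i=\xi_i\log|\xi_i|$ and $w=D\pi(\xi)\eta$. Then

$$
\nabla g^\top w=g\log|g|+g\Big(\frac{\nabla e_g^\top\eta}{e_g}-\log|e_g|\Big).
$$

This follows by differentiation where all $\xi_i\neq0$, and by continuity elsewhere. Both $w$ and the bracket are bounded on the chosen compact sets. ∎

The vector $w$ need not depend continuously on $\zeta$. What matters is that the inequalities are convex in $w$ and closed in $(\zeta,w)$.

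### 3.3. Existence of Hardy solutions

A *Hardy solution* is a tuple $z\in\mathcal H^{n+m}$ that solves (3) and satisfies $x=O(t)$. For polynomial data it is an arc, because $c(t,z)$ and $\psi(t,z)$ have entries in $\mathcal H$.

**Proposition 9.** *Every system (3) with polynomial data has a Hardy solution.*

*Proof.* Let $\mathcal R=\mathbb R[t,Z_0,Z_1,\dots]$, where each $Z_k=(X_k,A_k)$ is a block of $n+m$ indeterminates. Define an $\mathbb R$-linear derivation by $\delta t=-t$ and $\delta Z_k=Z_{k+1}$. It represents $-t\,d/dt$. With $x=tX_0$ and $\alpha=A_0$, system (3) becomes

$$
X_0=f(t,tX_0,A_0)+X_1,\qquad c(t,tX_0,A_0)\ge0. \tag{6}
$$

Put $\rho=2+\max_{\alpha\in P}|f(0,0,\alpha)|$.

*Step 1: finitely many conditions.* Fix a finite set $G\subset\mathbb R[t,Z_0,\dots,Z_r]$ containing $t$. Let

$$
Q=[-\rho,\rho]^n\times P\times[-1,1]^{r(n+m)},
$$

and take $C$ from Lemma 8 for $G$ and $[0,1]\times Q$. Write $\exp_j$ for the $j$-fold iterated exponential. Fix a real $t>0$ so small that

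$$
\log(1/t)\ge2C,\qquad 1/t\ge\exp_{|G|}(C),\qquad |f(t,tX_0,A_0)|\le\rho-1\ \text{ on }Q.
$$

We define a set-valued map of the compact convex set $Q\times[-1,1]^{n+m}\times[0,1/C]$ into itself. It sends $(Z_0,\dots,Z_{r+1},\kappa)$ to all points $(\tilde Z_0,\dots,\tilde Z_{r+1},\tilde\kappa)$ of this set that satisfy

$$
\begin{gathered}
\tilde X_0=f(t,tX_0,A_0)+X_1,\qquad \tilde A_0\in\arg\max_{\beta\in P}\psi(t,tX_0,A_0)^\top\beta,\\
\big|\nabla g^\top(-t,\tilde Z_1,\dots,\tilde Z_{r+1})-\tilde\kappa\,g\log|g|\big|\le\tilde\kappa\,C|g|\qquad(g\in G).
\end{gathered}
$$

Here $g$ and $\nabla g$ are evaluated at $(t,Z_0,\dots,Z_r)$. The graph is closed and the values are convex.

The values are also nonempty. First, $|\tilde X_0|\le\rho$. Next, take $w=(w_t,w_Z)$ from Lemma 8. The inequality for $g=t$ gives $w_t\le t(\log t+C)\le-Ct$. Thus $\tilde\kappa=-t/w_t$ lies in $(0,1/C]$, and $(\tilde Z_1,\dots,\tilde Z_{r+1})=\tilde\kappa w_Z$ is admissible.

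Kakutani's theorem gives a fixed point. It satisfies (6), $|X_0|\le\rho$, and

$$
\big|\delta g-\kappa\,g\log|g|\big|\le\kappa\,C|g|\qquad(g\in G). \tag{7}
$$

Taking $g=t$ shows that $\kappa>0$. We set $Z_k=0$ for $k>r+1$.

*Step 2: a differential field.* Choose an ultrafilter on the collection of sets $G$ that contains $\{G:g\in G\}$ for every $g\in\mathcal R$. Let ${}^*\mathbb R$ be the corresponding ultrapower. The choices in Step 1 define elements $C,\kappa\in{}^*\mathbb R$ and an evaluation homomorphism $\mathcal R\to{}^*\mathbb R$. Under it, (6) holds, and (7) holds for every $g\in\mathcal R$.

By (7), the kernel is closed under $\delta$. Hence $\delta$ induces a derivation on the fraction field $K\subseteq{}^*\mathbb R$ of the image. Applying (7) to numerator and denominator gives

$$
\Big|\frac{\delta a}{\kappa a}-\log|a|\Big|\le2C\qquad\text{for all }a\in K\setminus\{0\}. \tag{8}
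$$

*Step 3: the valuation.* Let $\mathcal O$ consist of the $a\in{}^*\mathbb R$ with $|a|\le\exp_j(C)$ for some $j\in\mathbb N$. It is a convex subring that contains $\mathbb R$ and is closed under $\exp$. By the choice of $t$, we have $s=1/t>\mathcal O$.

For $a\in K\cap\mathcal O$, inequality (8) gives $|\delta a|/\kappa\le1+a^2+2C|a|$. Thus $\delta a/\kappa\in\mathcal O$. For $b\in K\setminus\mathcal O$, we have $\log|b|>\mathcal O$, and (8) gives $\delta b/(\kappa b)>\mathcal O$.

These two facts prove (H1) and (H2) for $\delta$ and $K\cap\mathcal O$. Both properties persist for the positive multiple $'=t\delta$, which satisfies $s'=1$. With $d/dt=-\delta/t$, the tuple $(tX_0,A_0)$ solves

$$
\dot x=f(t,x,\alpha),\qquad c(t,x,\alpha)\ge0,\qquad -\rho t\le x_i\le\rho t
$$

in $K$. Theorem 7(a) gives a solution in $\mathcal H$. ∎

## 4. From Taylor models to exact solutions

In this section the data are arbitrary $C^\infty$ functions. We combine the solutions of all Taylor models into one formal solution. We then show how to correct them to solve a suitable subsystem exactly.

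### 4.1. The formal solution

Let $\mathcal A$ be the ring of polynomials in $\alpha$ whose coefficients are $C^\infty$ germs at $(t,x)=0$. For $g\in\mathcal A$, let $T_Ng$ be its Taylor polynomial of degree $N$ in $(t,x)$. No truncation is made in $\alpha$.

The *$N$-th Taylor model* is (3) with $T_Nf$ and $T_N\psi$. Its inequalities are $T_Nc\ge0$. By Proposition 9, it has a Hardy solution $z_N$. Since $x_N=O(t)$ and $\alpha_N$ is bounded,

$$
g(t,z_N)-(T_Ng)(t,z_N)=O(t^{N+1}). \tag{9}
$$

This is where the polynomial dependence on $\alpha$ is used. We need no information on how fast $\alpha_N(t)$ approaches its limit.

Fix such solutions $z_N$ for an infinite set of indices $N$, and fix a nonprincipal ultrafilter on this set. A statement holds for *most* $N$ if it holds on a member of the ultrafilter. Constants in $O$-estimates, and their intervals of validity, may depend on $N$.

A sequence $(b_N)$ in $\mathcal H$ is *moderate* if, for some $k$, we have $b_N=O(t^{-k})$ for most $N$. It is *negligible* if, for each $k$, we have $b_N=O(t^k)$ for most $N$. Let $E$ be the ring of moderate sequences modulo negligible ones.

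Since $\mathcal H$ is ordered, a non-negligible sequence satisfies $|b_N|\ge t^k$ for some $k$ and most $N$. Hence $E$ is an ordered field containing $\mathbb R(t)$. By (5), it inherits the derivation $d/dt$.

Write $\bar g\in E$ for the class of $((T_Ng)(t,z_N))_N$. By (9), the map $g\mapsto\bar g$ is a ring homomorphism. A derivative of $T_Ng$ differs from the truncation of the same derivative of $g$ by $O(t^N)$ along $z_N$. Consequently,

$$
\frac{d\bar g}{dt}=\overline{\partial_tg}+\overline{\partial_zg}\,\dot{\bar z},\qquad \dot{\bar x}=\bar f,\qquad \bar c\ge0. \tag{10}
$$

Let $q\in\mathcal A$. By (9) and the mean value theorem, the following holds for each sufficiently large $k$ and most $N$. Every germ $z$ with $|z-z_N|\le t^k$ satisfies

$$
q(t,z)=O(t^k)\quad\text{if }\bar q=0,\qquad \pm q(t,z)\ge t^{\nu}\quad\text{if }\pm\bar q>0. \tag{11}
$$

The integer $\nu\ge1$ depends on $q$, but not on $k$ or $N$.

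### 4.2. A linear estimate

For functions on $(0,\varepsilon]$, with $\varepsilon\le1$, put $\|b\|_j=\sup t^{-j}|b(t)|$.

**Lemma 10.** *Let $J\in\mathcal H^{p\times p}$ satisfy $J=O(t^{-\nu})$ with $\nu\ge1$, and let $j\in\mathbb N$. There is a constant $L$ with the following property. For every small $\varepsilon$, a linear operator $\mathcal S$ assigns to each continuous $b$ with $\|b\|_{j+p\nu}<\infty$ a solution of $\dot\xi=J\xi+b$, and*

$$
\|\mathcal Sb\|_j\le L\|b\|_{j+p\nu}.
$$

*Proof.* Regard $\mathcal H[\mathrm i]^p$ as a differential module under $d/dt-J$. A nonzero vector is annihilated by a scalar differential operator. Factor this operator by Theorem 7(b), and apply the factors one after another. The last nonzero vector spans an invariant line. Repeating the argument in the quotient gives a complete invariant flag.

Since $\mathcal H$ is real closed, the Gram–Schmidt process gives a unitary matrix $U$ over $\mathcal H[\mathrm i]$ adapted to this flag. The substitution $\xi=U\eta$ gives

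$$
\dot\eta=(U^*JU-U^*\dot U)\eta+U^*b.
$$

The coefficient matrix is triangular. It is $O(t^{-\nu})$ by (5), because $U$ is bounded.

Consider one scalar equation $\dot\eta=a\eta+b$ and a weight $l$. For $\zeta=t^{-l}\eta$, we obtain $\dot\zeta=\tilde a\zeta+t^{-l}b$ with $\tilde a=a-l/t$. The real part of $\tilde a$ has constant sign on $(0,\varepsilon]$. Put $t_1=0$ if it is nonpositive, and $t_1=\varepsilon$ otherwise. Define

$$
\zeta(t)=\int_{t_1}^t\exp\Big(\int_\tau^t\tilde a\Big)\,\tau^{-l}b(\tau)\,d\tau.
$$

The exponential has modulus at most one, so $\|\eta\|_l\le\|b\|_l$. Back substitution loses at most a factor $O(t^{-\nu})$ per row. Finally, we take the real part of $U\eta$. ∎

The loss $p\nu$ depends only on the size and the growth of $J$. It is therefore the same for most Taylor models.

### 4.3. The correction step

Split the components of $z$ into three possibly empty groups $(y,w,v)$. The group $y=x_I$ contains only states, and $v$ contains only multipliers.

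**Lemma 11.** *Let $g\in\mathcal A^h$, where $h=\dim w$, and put $\Delta=\det\partial_wg$. Suppose $\bar g=0$ and $\bar\Delta\ne0$. For each sufficiently large $k$ and most $N$, there is a $C^\infty$ germ $z$ at $0^+$ with*

$$
\dot y=f_I(t,z),\qquad g(t,z)=0,\qquad v=v_N,\qquad |z-z_N|\le t^k. \tag{12}
$$

*If $f$ and $g$ are analytic, then $z$ is analytic for small $t>0$.*

*Proof.* Take $\nu$ from (11) for $q=\Delta$. Put $\ell=(n+2)\nu$ and let $k>\ell$. Most $N$ satisfy $N\ge2k$, $g(t,z_N)=O(t^{2k})$, and (11) for $\Delta$. Fix such an $N$.

Let $J_{11},J_{12},J_{21},J_{22}$ be the values at $(t,z_N)$ of $T_N\partial_yf_I$, $T_N\partial_wf_I$, $T_N\partial_yg$ and $T_N\partial_wg$. These matrices are bounded and have entries in $\mathcal H$. By (9), $J_{22}^{-1}=O(t^{-\nu})$.

With $\zeta=(\xi,\eta)=(y-y_N,w-w_N)$, the equations in (12) become

$$
\dot\xi=J_{11}\xi+J_{12}\eta+R_1(t,\zeta),\qquad 0=J_{21}\xi+J_{22}\eta+R_2(t,\zeta).
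$$

By (9) and the choice of $N$, the remainder $R=(R_1,R_2)$ satisfies

$$
R(t,0)=O(t^{2k}),\qquad \partial_\zeta R=O(t^k)\quad\text{uniformly for }|\zeta|\le t^k. \tag{13}
$$

Apply Lemma 10 to $J_{11}-J_{12}J_{22}^{-1}J_{21}$ with $j=k+\nu$. Define

$$
\xi^+=\mathcal S(R_1-J_{12}J_{22}^{-1}R_2),\qquad \eta^+=-J_{22}^{-1}(J_{21}\xi^++R_2).
$$

The linear map $R\mapsto(\xi^+,\eta^+)$ is bounded from $\|\cdot\|_{k+\ell}$ to $\|\cdot\|_k$, uniformly in small $\varepsilon$. Now consider $\zeta\mapsto(\xi^+,\eta^+)$ on the continuous functions with $\|\zeta\|_k\le1$. By (13), both the norm of its values and its Lipschitz constant are $O(\varepsilon^{k-\ell})$. For small $\varepsilon$, it has a fixed point, which solves (12).

Along this solution $\Delta\ne0$. Thus $w$ is locally a smooth function of $(t,y,v_N)$, and $y$ solves a smooth differential equation. The same argument gives analyticity, since $v_N$ is analytic. ∎

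## 5. Existence and mode prediction for tame data

We now prove Theorem 4 in a stronger form. It shows that the Taylor models serve as auxiliary problems for mode selection.

**Theorem 12 (Mode prediction).** *Let Assumption 3 hold and let $k_0\in\mathbb N$. There is $N_0$ with the following property. For every $N\ge N_0$ and every Hardy solution $z_N$ of the $N$-th Taylor model, system (3) has an arc $z$ from the origin with $|z-z_N|\le t^{k_0}$. Its mode is that of $z_N$, except that some entries may be replaced by zero. For analytic data, the arc is analytic for $t>0$.*

We use two facts about polynomially bounded o-minimal structures.

- **(T1)** For a definable family of $C^\infty$ functions on open sets, there is $r\in\mathbb N$ with the following property. If all derivatives of order at most $r$ of a member vanish at a point, that member vanishes near the point [20].
- **(T2)** Let $a,b$ be continuous definable functions on a compact set, with $b=0$ wherever $a=0$. Then $|b|^\lambda\le L|a|$ for some $\lambda,L>0$ [17, Section 4].

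*Proof of Theorem 12.* Suppose the claim fails. Choose counterexamples $z_N$ for infinitely many $N$, and form $E$ as in Section 4.1. Let $\mathcal A_0\subset\mathcal A$ be the subring with definable coefficients, or with analytic coefficients if the data are analytic. It is closed under partial derivatives. Put

$$
\mathfrak p=\{p\in\mathcal A_0:\bar p=0\}.
$$

*Step 1: a square subsystem.* Choose $g=(g_1,\dots,g_h)\in\mathfrak p^h$ so that the rows $\overline{\partial_zg_i}$ form a basis of the $E$-span of $\{\overline{\partial_zp}:p\in\mathfrak p\}$.

Select $h$ independent columns of $\overline{\partial_zg}$ as follows. First choose, among the $\alpha$-columns, a basis of their span. Then complete it with $x$-columns. Let $w$ be the selected variables, $y=x_I$ the remaining states, and $v$ the remaining multipliers. For $\Delta=\det\partial_wg$, we have $\bar\Delta\ne0$. By the order of selection,

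$$
\text{the rows of }\ (\overline{\partial_wg})^{-1}\,\overline{\partial_vg}\ \text{ that belong to states are zero.} \tag{14}
$$

For large $k\ge k_0$ and most $N$, let $z$ be the germ from Lemma 11.

*Step 2: formal equations hold exactly.* We claim that, for each $p\in\mathfrak p$,

$$
p(t,z(t))=0\qquad\text{for each sufficiently large }k\text{ and most }N. \tag{15}
$$

For each coordinate $\chi$ of $(t,y,v)$, define the vector field

$$
D_\chi=\Delta\,\partial_\chi-\big(\operatorname{adj}(\partial_wg)\,\partial_\chi g\big)^\top\partial_w.
$$

It annihilates $g$. For $p\in\mathfrak p$, the row $\overline{\partial_zp}$ is a linear combination of the $\overline{\partial_zg_i}$. By (10), $\overline{\partial_tp}$ is the same combination of the $\overline{\partial_tg_i}$. Hence $D_\chi\mathfrak p\subseteq\mathfrak p$.

Fix $p\in\mathfrak p$. Choose an open box containing $\{(0,0)\}\times P$ on which $g$ and $p$ are smooth and definable. Within this box, let $\mathcal N=\{g=0,\ \Delta\ne0\}$. It is a manifold with local coordinates $(t,y,v)$, and the $D_\chi/\Delta$ are its coordinate vector fields.

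The expressions of $p$ in these charts, restricted to small balls, form a definable family. Take $r$ from (T1). Let $q$ be the sum of the squares of all $D_{\chi_1}\cdots D_{\chi_j}p$ with $0\le j\le r$. Then $q\in\mathfrak p$.

If $q=0$ at a point of $\mathcal N$, then (T1) shows that $p$, and hence $q$, vanishes nearby on $\mathcal N$. Therefore $\mathcal N'=\mathcal N\cap\{q\ne0\}$ is closed in $\mathcal N$.

Let $\Omega$ be a smaller compact box with $\{(0,0)\}\times P$ in its interior. A point of the closure of $\mathcal N'\cap\Omega$ at which $\Delta\ne0$ lies in $\mathcal N$, and hence in $\mathcal N'$. Thus $q=0$ implies $\Delta=0$ on this closure. By (T2),

$$
|\Delta|^\lambda\le Lq\qquad\text{on }\mathcal N'\cap\Omega.
$$

The curve $(t,z(t))$ lies in $\mathcal N\cap\Omega$ for small $t$. By (11), it satisfies $|\Delta|\ge t^\nu$ and $q=O(t^k)$. Neither $\nu$ nor $\lambda$ depends on $k$ or $N$. For $k>\nu\lambda$, the curve therefore avoids $\mathcal N'$ for small $t$. Along it $q=0$, which proves (15).

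*Step 3: the remaining differential equations.* Let the state $x_i$ belong to $w$, and let $\Lambda_i$ be the corresponding row of $\operatorname{adj}(\partial_wg)$. Differentiating $g=0$ and using $\dot y=f_I$ gives

$$
\Delta\,(f_i-\dot x_i)=p_i+q_i\dot v,
$$

where $f_i$ is the $i$-th component of $f$ and

$$
p_i=\Delta f_i+\Lambda_i(\partial_tg+\partial_yg\,f_I),\qquad q_i=\Lambda_i\,\partial_vg.
$$

By (10), the same identity holds in $E$, with zero left-hand side. By (14), $\bar q_i=0$, so $\bar p_i=0$ as well. Apply (15) to $p_i$ and to the entries of $q_i$. It follows that $\dot x_i=f_i$ along $z$.

*Step 4: the inequalities.* By (11) and (15), each component $q$ of $c$ and $\psi$ has the sign of $\bar q$ along $z$. Since $\bar c\ge0$ and $x=O(t)$, the germ $z$ is an arc from the origin.

There are finitely many modes, so most $z_N$ share one mode. The sign of $\bar q$ is either the corresponding entry of that mode or zero. Only finitely many conditions on $k$ and $N$ have been imposed. Hence most $z_N$ are not counterexamples, which is a contradiction. ∎

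*Proof of Theorem 4.* Proposition 9 and Theorem 12 give an arc from every point. Lemma 2 completes the proof. ∎

If $P$ and the Taylor coefficients are rational, one can decide which modes of a Taylor model have Hardy solutions [13, Corollary 3]. Our proof does not give an effective bound on $N_0$.

**Example 3 (Stochastic games).** Consider a continuous-time stochastic game of fixed duration, with finitely many players, states and actions, and constant payoff and transition rates. Let $t$ be the remaining time, $x$ the continuation payoffs, and $\alpha$ the mixed actions. The coupled Bellman equations have the form (3): the polytope $P$ is a product of simplices, and $\psi$ lists the payoffs of the pure actions. The data are affine in $x$, so Theorem 4 gives a global solution. By the usual verification argument, this is a Markov equilibrium. With merely continuous time-dependent rates, such equilibria need not exist [21].

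## 6. Systems with smooth data

We first show that existence fails outside the quasianalytic classes. We then show that this failure is exceptional.

### 6.1. A system without solutions

*Proof of Theorem 5.* Theorem 4 gives (a)⇒(b), and (b)⇒(c) is immediate. Suppose that $\sum M_j/M_{j+1}<\infty$. We construct a counterexample to (c).

Put $r_k=8^{-k}$ and $\omega_k=4/r_k$ for $k\ge1$. There are functions $\phi_k\ge0$ of integral one, supported in $[-r_k/2,r_k/2]$, with $|\phi_k^{(j)}|\le L_kM_j$ for all $j$. To obtain them, use the infinite convolution in [22, Theorem 1.3.5] with lengths $a_0=\eta$ and $a_j=\min(\eta,2M_{j-1}/M_j)$. Its support has length $\sum a_j$, which tends to zero with $\eta$. Its $j$-th derivative is bounded by $2^j/(a_0\cdots a_j)$.

For $y\in\mathbb R^2$, convolve the indicator of $\{\tfrac32r_k\le|y|\le\tfrac72r_k\}$ with $\phi_k\otimes\phi_k$, and multiply by $\epsilon_k>0$. Call the result $b_k$. These functions are nonnegative, have disjoint supports, and are positive on the shells

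$$
Y_k=\{2r_k\le|y|\le3r_k\}.
$$

We have $M_iM_j\le M_{i+j}$ and $\omega_k^j\le e^{\omega_k}M_j$. Thus we can choose $\epsilon_k$ so small that all derivatives of order $j$ of $b_k(y)$ and $b_k(y)\sin(\omega_k\tau)$ are bounded by $2^{-k}M_j$.

On the states $(x_1,x_2,y_1,y_2,\tau)$, consider

$$
\begin{aligned}
\dot x_1&=\sum_kb_k(y)\big(\sin(\omega_k\tau)-\sigma_1\big), &\qquad \dot x_2&=\sigma_1-\sigma_2,\\
\dot y&=(\sigma_1,\ 1-2\sigma_1\sigma_2), & \dot\tau&=1.
\end{aligned} \tag{16}
$$

This system has the form (2), with data in $C\{M\}$.

Suppose a solution starts at the origin. Then $\tau=t$. Since $x_1\dot x_1\le0$ and $x_2\dot x_2\le0$, we have $x_1=x_2=0$. Hence $\sigma_2=\sigma_1$ and

$$
\dot y=(\sigma_1,1-2\sigma_1^2)\ne0\qquad\text{almost everywhere}.
$$

So $y$ is not identically zero. For large $k$, there is then a time interval on which $y$ stays in $Y_k$ and $|y|$ passes from $2r_k$ to $3r_k$.

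On this interval, $\dot x_1=0$ forces $\sigma_1=\sin\omega_kt$, so $\dot y=(\sin\omega_kt,\cos2\omega_kt)$. The displacement of $y$ is at most $2/\omega_k=r_k/2$. This is less than $r_k$, a contradiction. ∎

The Filippov system associated with (16) does have a solution from the origin. The step representation and the Filippov extension therefore differ even in solvability. Two switching functions are the minimum for this effect, because (2) has convex values when $m=1$.

### 6.2. Generic systems

*Proof of Theorem 6.* Cover $\mathbb R^n$ by a locally finite family of compact sets, each inside a chart in which some $\psi_j$ are coordinates and the others have constant nonzero sign. The multipliers of the latter are constant. In one such chart we may therefore assume $\psi_j=x_j$ for $j=1,\dots,m$.

*Step 1: degenerate jets.* Put $r=n+n_u$. Let $\mathcal J$ be the space of maps $\varphi(\xi,\alpha)\in\mathbb R^n$ that are polynomial of degree at most $r$ in $\xi$ and multi-affine in $\alpha$. The Taylor polynomial of $f(x+\xi,u,\alpha)$ in $\xi$ is an element $j^rf(x,u)\in\mathcal J$.

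Call $\varphi$ *degenerate* if there are a set $\mathcal K\subseteq\{1,\dots,m\}$ and polynomial curves $\xi(\tau)$, $a(\tau)$, of degrees at most $r+1$ and $r$, such that

$$
\begin{gathered}
\xi(0)=0,\quad \xi'(0)\ne0,\quad \xi_{\mathcal K}=0,\quad a_j\text{ is the constant }0\text{ or }1\text{ for }j\notin\mathcal K,\\
\xi'\equiv\varphi(\xi,a)\pmod{\tau^{r+1}},
\end{gathered}
$$

and one of the following holds:

- (i) $\xi_j=0$ for some $j\in\{1,\dots,m\}\setminus\mathcal K$;
- (ii) $\partial_{\alpha_{\mathcal K}}\varphi_{\mathcal K}(\xi,a)\,\mu\equiv0\pmod{\tau^{r+1}}$ for a polynomial vector $\mu(\tau)$ of degree at most $r$ with one component equal to $1$.

The set $\Sigma$ of degenerate elements is semialgebraic. We claim that its codimension is at least $r+1$.

Fix the curves. Since $\xi'(0)\ne0$, composition with $\xi$ maps the polynomials of degree at most $r$ onto $\mathbb R[\tau]/(\tau^{r+1})$. Already among maps affine in $\alpha$, we can therefore prescribe $\varphi(\xi,a)$ and $\partial_\alpha\varphi(\xi,a)$ arbitrarily modulo $\tau^{r+1}$. The congruences are thus independent affine conditions on $\varphi$.

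In case (i), there are $n(r+1)$ conditions and $(n-1)(r+1)$ free curve coefficients. In case (ii), these numbers are $(n+|\mathcal K|)(r+1)$ and $(n+|\mathcal K|-1)(r+1)$. Projection and closure do not increase semialgebraic dimension, so the claim holds for $\Sigma$ and for its closure.

Since $r+1>n+n_u$, Thom's transversality theorem shows that a residual set of vector fields satisfies

$$
j^rf(x,u)\notin\operatorname{cl}\Sigma \tag{17}
$$

for all $u$ and all $x$ in each of the chosen compact sets. Condition (17) excludes a closed subset of the jet bundle, so it is also open. We assume it from now on.

*Step 2: the formal solution is nondegenerate.* Fix a state $x_0$ and a constant control $u$, and translate $x_0$ to the origin. Form $E$ from Hardy solutions of the Taylor models. Let $\alpha^0\in[0,1]^m$ be the real vector infinitesimally close to $\bar\alpha$. For each $g\in\mathcal A$, the element $\bar g$ is infinitesimally close to $g(0,0,\alpha^0)$.

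If $\dot{\bar x}=0$, then (10) gives $f=0$ and $c\ge0$ at $(x_0,\alpha^0)$. This is a stationary arc.

Assume $\dot{\bar x}\ne0$ and put $\mathcal K=\{j:0<\bar\alpha_j<1\}$. From $\bar c\ge0$ we obtain $\bar\psi_{\mathcal K}=0$, and hence $\bar f_{\mathcal K}=0$. We claim that

$$
\bar\psi_j\ne0\quad(j\notin\mathcal K),\qquad \det\overline{\partial_{\alpha_{\mathcal K}}f_{\mathcal K}}\ne0. \tag{18}
$$

The map $\mathcal Te=\sum_ke^{(k)}\tau^k/k!$ is a homomorphism of differential rings from $E$ to $(E[[\tau]],d/d\tau)$. Let $\xi$ and $a$ be the truncations of $\mathcal T\bar x-\bar x$ and $\mathcal T\bar\alpha$ to degrees $r+1$ and $r$. Repeated use of the chain rule (10) gives, for each smooth coefficient $b(x)$,

$$
\mathcal T\bar b\equiv\sum_{|\beta|\le r}\overline{\partial^\beta b}\;\xi^\beta/\beta!\pmod{\tau^{r+1}}.
$$

Suppose (18) fails. Apply $\mathcal T$ to $\dot{\bar x}=\bar f$, to $\bar\psi_{\mathcal K}=0$, and either to $\bar\psi_j=0$ or to the equation for a normalized kernel vector. This shows that the jet $\overline{j^rf}$, with coefficients in $E$, is degenerate over $E$.

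This jet is infinitesimally close to $j^rf(x_0,u)$. By (17), a ball of positive real radius around $j^rf(x_0,u)$ contains no degenerate jet. By the Tarski–Seidenberg principle, the same is true over the real closure of $E$. This contradiction proves (18).

*Step 3: the arc.* Apply Lemma 11 with $y=x$, $w=\alpha$ and

$$
g=\big(f_{\mathcal K},\ (\alpha_j-\bar\alpha_j)_{j\notin\mathcal K}\big).
$$

Here $\bar\alpha_j\in\{0,1\}$ for $j\notin\mathcal K$, and $\bar\Delta\ne0$ by (18). The resulting germ satisfies $\dot x=f$ and $\dot x_{\mathcal K}=0$. Since $\bar\psi_{\mathcal K}=0$, the functions $\psi_{\mathcal K}$ vanish at $x_0$, and hence along the germ.

By (11), the strict inequalities $0<\bar\alpha_j<1$ for $j\in\mathcal K$ persist along the germ. So do the nonzero signs of $\bar\psi_j$ for $j\notin\mathcal K$, which match $\bar\alpha_j$, and the nonvanishing of the determinant. Thus the germ is a regular arc.

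A piecewise constant control is constant immediately after each time. The continuation argument of Lemma 2 completes the proof. ∎

## 7. Summary

Systems with products of set-valued step functions are nonconvex inclusions, and their solvability does not follow from Filippov's theory. We have shown that for analytic and quasianalytic data some mode can always be followed for a positive time. Such a mode is predicted by a finite Taylor model, up to strict inequalities becoming equalities. In every non-quasianalytic Denjoy–Carleman class, two switching hyperplanes suffice to destroy existence. Generic smooth systems have solutions from all initial states, and the rank condition used in the analysis of FESD holds inside their nonstationary arcs. These results concern the continuous-time model. They do not assert uniqueness, or convergence of a particular discretization.
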